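# MULTI-LEVEL FRACTIONAL LOCATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**—Barros, Frenk and Gromicho showed that the profitability index of a one-level uncapacitated location problem with nonnegative profits can be maximized in polynomial time. We extend this result to $m$ clients served through any fixed number $\ell$ of levels. For nonnegative profits and every fixed $0<\varepsilon\le1$, a decomposition into one-level problems approximates the index in polynomial time within a factor $\max\{1,\varepsilon m^{1-1/\ell}\}$. For $\ell=1$ this is an exact solution. For $\ell\ge2$ we prove, assuming the Exponential Time Hypothesis, that no polynomial time algorithm has a factor $o(m^{1-1/\ell})$, even for 0–1 profits and unit opening costs. With profits of either sign, expansion costs and an initial investment, we obtain the factor $O(m^{1-1/\ell}(\log m)^{1/\ell})$ whenever the optimal index is positive.

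*Key words:* discrete location, fractional programming, approximation algorithms, hardness of approximation.

## 1. INTRODUCTION

A location decision can be judged by its profitability index, the profit it earns per unit of investment. Barros *et al.* (1997) found that this criterion makes the uncapacitated facility location problem easy. If profits are nonnegative, or if clients may be refused, some optimal solution opens a single facility and can be found in polynomial time. They also decomposed the two-echelon problem into one-level problems. They observed that these arguments fail for obligatory clients with negative profits, for an initial investment, and for the general two-level model of Barros and Labbé (1994).

In this paper we determine how far their theorem extends to $\ell$ levels, for every fixed $\ell$. Suppose that there are $m$ clients and no initial investment, and that profits are nonnegative or clients may be refused. We show that every factor $\rho(m)\ge1$ with

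$$\inf_m\ \rho(m)/m^{1-1/\ell}>0$$

is attainable in polynomial time. For $\ell=1$ this gives the exact solvability proved by Barros *et al.* (1997). Our main result is the converse for $\ell\ge2$: under the Exponential Time Hypothesis (ETH), no other factor is attainable. The hard instances have many more sites than clients, so this characterization concerns factors expressed in terms of $m$. We also treat arbitrary profits, expansion costs and an initial investment together, at an additional loss of order $(\log m)^{1/\ell}$. For one level this loss is necessary unless P = NP. For more levels we do not know whether it is.

The closest earlier work concerns covering problems in which a demand is met by two resources, such as set cover with pairs (Hassin and Segev, 2005) and the directed Steiner network problem. For the latter, with $m$ demand pairs, Chekuri *et al.* (2011) gave the factor $O(m^{1/2+\varepsilon})$. Dinur and Manurangsi (2018) proved a lower bound of $m^{1/4-o(1)}$ under ETH. Manurangsi *et al.* (2021) excluded $o(\sqrt m)$ under an average-case assumption, the Strongish Planted Clique Hypothesis; see also the account in Hoppenworth *et al.* (2026). Our lower bound uses only ETH, loses only a constant, and covers every number of levels. Its two-level case also excludes $o(\sqrt m)$ for directed Steiner network under ETH.

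Section 2 gives the tool from fractional programming that we need. Section 3 deals with one-level problems, Section 4 with algorithms for multi-level problems, and Section 5 with the lower bound.

All data are rational and all algorithms deterministic. We write $\vartheta$ for the optimal value of the problem at hand, and $H_m=1+\frac12+\dots+\frac1m$, with $H_0=0$. An algorithm has *factor* $\rho$ if it returns a feasible solution of value at least $\vartheta/\rho$ whenever $\vartheta>0$.

## 2. FRACTIONAL PROGRAMMING

Consider the problem

$$\vartheta=\max_{x\in\mathcal X}\frac{N(x)}{D(x)},\tag{P}$$

where $\mathcal X$ is finite and $D>0$. The parametric approach of Dinkelbach (1967) rests on the fact that $\lambda\le\vartheta$ exactly when $N(x)-\lambda D(x)\ge0$ for some $x$. It can also be used with approximate solutions; see Hashizume *et al.* (1987). We need the following elementary version. In all our problems the data can be scaled so that $N$ and $D$ are integers of absolute value at most some $\Delta$ of polynomial length.

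**Lemma 2.1.** *Let $\vartheta>0$ and let $\rho\ge1$ be a rational of polynomial length. Suppose that a polynomial time test takes a rational $\lambda\ge0$ and, whenever $\lambda\le\vartheta/\rho$, finds $x\in\mathcal X$ with $N(x)\ge\lambda D(x)$. Then (P) has a polynomial time algorithm with factor $\rho$.*

*Proof.* Run the test at $0$ and then bisect $[0,\Delta]$. After a success raise the lower end and keep the solution $x$ found. After a failure lower the upper end. The ratio of $x$ is always at least the lower end, and $\vartheta/\rho$ is at most the upper end.

Let $u$ be the numerator of $\rho$, and stop when the interval is shorter than $1/(u\Delta^2)$. The number $N(x)/D(x)-\vartheta/\rho$ then exceeds $-1/(u\Delta^2)$ and has denominator at most $u\Delta^2$. It is therefore nonnegative. $\square$

## 3. ONE-LEVEL FRACTIONAL LOCATION PROBLEMS

Let $I$ be a set of $m$ clients and $J$ a set of $p$ sites. Opening site $j$ costs $f_j>0$. Serving client $i$ from $j$ earns $c_{ij}$ and requires an expansion cost $e_{ij}\ge0$. There is also an initial investment $c_0\ge0$. The general one-level problem is

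$$\max\ \frac{\sum_{i,j}c_{ij}x_{ij}}{c_0+\sum_jf_jy_j+\sum_{i,j}e_{ij}x_{ij}}\tag{GFL}$$

$$\text{s.t.}\quad\sum_jx_{ij}=1,\qquad0\le x_{ij}\le y_j,\qquad y_j\in\{0,1\}.\tag{1}$$

For fixed $y$ the parametric problem is linear and separates over the clients, so we may take $x$ integral.

Barros *et al.* (1997) solve (GFL) in $O(pm)$ time when $c_{ij}\ge0$, $e_{ij}=0$ and $c_0=0$. Without these assumptions the numerator may be a small difference of large terms, so we need a rounding method that loses nothing in the profits. The next lemma is a deterministic form of the rounding of Young (2000), with a common threshold as in Kleinberg and Tardos (2002).

**Lemma 3.1.** *Given numbers $a_{ij}$ of any sign and $w_j\ge0$, one can find in polynomial time an integral solution of (1) whose value $\sum a_{ij}x_{ij}-\sum w_jy_j$ is at least the maximum over (1) of $\sum a_{ij}x_{ij}-H_m\sum w_jy_j$.*

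*Proof.* Let $(x,y)$ maximize the second expression over the linear relaxation of (1), and put $\bar a_i=\sum_ja_{ij}x_{ij}$. Consider the pairs $\omega=(j,\theta)$ with $0\le\theta<y_j$, under Lebesgue measure. Write $w_\omega=w_j$ and $S_\omega=\{i:x_{ij}>\theta\}$. Each client belongs to $S_\omega$ on a set of measure one. For $U\subseteq I$ define

$$\Psi(U)=\sum_{i\in U}\bar a_i-\int w_\omega H_{|S_\omega\cap U|}\,d\omega.$$

Let $U\ne\emptyset$ be the set of unassigned clients, and call $\omega$ *active* if $S_\omega$ meets $U$. We claim that some active $\omega=(j,\theta)$ satisfies

$$\sum_{i\in S_\omega\cap U}a_{ij}-w_j+\Psi(U\setminus S_\omega)-\Psi(U)\ge0.\tag{2}$$

Integrate the left side over the active $\omega$. The terms in $a_{ij}$ and $\bar a_i$ cancel. For an active $\omega'$ with $q=|S_{\omega'}\cap U|$, removing $S_\omega$ decreases $H_q$ by at least $|S_{\omega'}\cap U\cap S_\omega|/q$, which has integral one. These decreases pay for the terms $-w_j$, and the claim follows.

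Assign $S_\omega\cap U$ to $j$ and repeat. Each step has at most $pm$ distinct choices to inspect. Summing (2) shows that the final solution has value at least $\Psi(I)$, which is at least the value of the relaxation. $\square$

**Theorem 3.2.** *(GFL) has a polynomial time algorithm with factor $H_m$. For every fixed $0<\varepsilon<1$, attaining the factor $(1-\varepsilon)\ln m$ is NP-hard, even if $c_0=0$, $e_{ij}=0$, $f_j=1$ and only one client has negative profits.*

*Proof.* Let $0\le\lambda\le\vartheta/H_m$, and apply Lemma 3.1 with $a_{ij}=c_{ij}-\lambda e_{ij}$ and $w_j=\lambda f_j$. Let $N^*$ and $D^*$ be the numerator and denominator of an optimal solution. The solution found satisfies $N-\lambda D\ge N^*-\lambda H_mD^*\ge0$, so Lemma 2.1 applies.

Now take a set cover instance with $m-1$ elements. The sets are the sites. Each element is a client that earns 1 at the sets containing it and 0 elsewhere. One further client earns $-(m-2)$ everywhere. The numerator is positive only if the open sites form a cover, and it then equals 1. A factor $\rho$ for (GFL) thus gives a factor $\rho$ for set cover. For every fixed $\varepsilon'>0$, set cover with $m-1$ elements is NP-hard to approximate within $(1-\varepsilon')\ln(m-1)$ (Dinur and Steurer, 2014). $\square$

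## 4. MULTI-LEVEL FRACTIONAL LOCATION PROBLEMS

Now let the $p$ sites be divided into $\ell$ levels, where $\ell$ is fixed. A *route* is a set consisting of one site from each level. A *link* is a nonempty subset of a route, so single sites are links. Each link $A$ has a fixed cost $f_A\ge0$, and we assume that every route contains a link of positive cost. Serving client $i$ along route $P$ earns $c_{iP}$ and requires an expansion cost $e_{iP}\ge0$. All these numbers are listed in the input.

A *plan* $\pi$ assigns a route to each client of a nonempty set $I_\pi\subseteq I$. Let $f(\pi)$ be the total cost of the links contained in at least one of its routes, and put

$$N(\pi)=\sum_{i\in I_\pi}c_{i\pi(i)},\qquad D(\pi)=c_0+f(\pi)+\sum_{i\in I_\pi}e_{i\pi(i)}.$$

We maximize $N(\pi)/D(\pi)$ in three settings.

- (FML): every client is served, $c_{iP}\ge0$, $e_{iP}=0$ and $c_0=0$.
- (FRML): clients may be refused, profits have any sign, $e_{iP}\ge0$ and $c_0=0$.
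- (GML): every client is served, profits have any sign, $e_{iP}\ge0$ and $c_0\ge0$.

For $\ell=1$ the first two include the problems solved by Barros *et al.* (1997). For $\ell=2$ the links carry the facility, depot and operating costs of the general model of Barros and Labbé (1994). In that case a single facility can be far from optimal.

**Example 4.1.** Take two levels with $k$ sites each. Sites cost 1 and the other links cost nothing. For each of the $m=k^2$ routes there is a client that earns 1 on that route and 0 elsewhere. Opening all sites gives the index $\sqrt m/2$. A plan with only one site on some level has index below 1.

We replace the single facility by a small shared network. Fix a positive integer $\tau$. A *core* is a possibly empty family $\mathcal A$ of links whose union has at most $\tau$ sites on each level. There are at most $(p+1)^{\ell\tau}2^{(\tau+1)^\ell}$ cores.

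We regard a core as one facility with fixed cost $f(\mathcal A)=\sum_{A\in\mathcal A}f_A$. Every link outside it is charged separately to each client that uses it, as an expansion cost:

$$e^{\mathcal A}_{iP}=e_{iP}+\sum_{A\subseteq P,\ A\notin\mathcal A}f_A,\qquad D_{\mathcal A}(\pi)=f(\mathcal A)+\sum_{i\in I_\pi}e^{\mathcal A}_{i\pi(i)}.$$

Then $D(\pi)\le c_0+D_{\mathcal A}(\pi)$. To bound the overcharge we distinguish heavily and lightly used sites, in the spirit of the junction argument of Chekuri *et al.* (2011).

**Lemma 4.2.** *Let $g$ be a positive integer. Every plan $\pi$ can be partitioned into plans $\pi_u$, with associated cores $\mathcal A_u$, such that*

$$\sum_uf(\mathcal A_u)\le g^{\ell-1}f',\qquad\sum_u\sum_{i\in I_{\pi_u}}\bigl(e^{\mathcal A_u}_{i\pi(i)}-e_{i\pi(i)}\bigr)\le\frac m{\tau g}f''\tag{3}$$

*for some $f',f''\ge0$ with $f'+f''=f(\pi)$.*

*Proof.* Call a site *heavy* if at least $m/(\tau g)$ clients use it, and call a link heavy if all its sites are. Let $f'$ be the cost of the heavy links used by $\pi$, and $f''$ the cost of the other links used.

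Each level has at most $\tau g$ heavy sites. Divide its sites into $g$ groups, each with at most $\tau$ heavy sites. Classify the clients by the $\ell$ groups through which their routes pass, and let the nonempty classes define the plans $\pi_u$. Let $\mathcal A_u$ consist of the heavy links used by $\pi_u$. This family is a core.

A heavy link determines at least one of the $\ell$ groups, so it belongs to $\mathcal A_u$ for at most $g^{\ell-1}$ classes. The links charged separately are exactly those that are not heavy, and each of them is used by fewer than $m/(\tau g)$ clients. $\square$

Put

$$\rho_\tau=\bigl\lceil(m/\tau)^{1/\ell}\bigr\rceil^{\ell-1}.$$

**Proposition 4.3.** *If (FRML) has optimal value $\vartheta>0$, then some core $\mathcal A$ and plan $\pi$ satisfy $N(\pi)/D_{\mathcal A}(\pi)\ge\vartheta/\rho_\tau$.*

*Proof.* Apply Lemma 4.2 to an optimal plan $\pi^*$ with $g=\lceil(m/\tau)^{1/\ell}\rceil$. Since $m/(\tau g)\le g^{\ell-1}=\rho_\tau$, we obtain $\sum_uD_{\mathcal A_u}(\pi_u)\le\rho_\tau D(\pi^*)$. All terms of this sum are positive, and $\sum_uN(\pi_u)=N(\pi^*)$. One of the pairs $(\mathcal A_u,\pi_u)$ therefore has the required ratio. $\square$

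For $\ell=\tau=1$ we have $\rho_\tau=1$, and each $\pi_u$ uses one site. The proof then gives the single-facility property of Barros *et al.* (1997).

**Theorem 4.4.** *For fixed $\ell$ and $\tau$, both (FML) and (FRML) have polynomial time algorithms with factor $\rho_\tau$. In particular, the factor $\max\{1,\varepsilon m^{1-1/\ell}\}$ is attainable for every fixed $\varepsilon>0$.*

*Proof.* Consider (FRML). For a given $\lambda$ and core $\mathcal A$, we maximize $N(\pi)-\lambda D_{\mathcal A}(\pi)$ as follows. Each client selects a route maximizing $c_{iP}-\lambda e^{\mathcal A}_{iP}$. We serve the clients for which this value is positive, or one best client if there are none.

If $0\le\lambda\le\vartheta/\rho_\tau$, Proposition 4.3 shows that the maximum is nonnegative for some core. Since $D\le D_{\mathcal A}$, trying all cores gives the test required by Lemma 2.1.

For (FML), first allow clients to be refused, which cannot decrease the optimum. Then send each refused client along a route already in use. This adds no cost and loses no profit.

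Finally, $\rho_\tau=1$ for $m\le\tau$, and $\rho_\tau\le2^{\ell-1}(m/\tau)^{1-1/\ell}$ for $m>\tau$. A sufficiently large $\tau$ gives the last assertion for $\ell\ge2$, and for $\ell=1$ we always have $\rho_\tau=1$. $\square$

Using several cores at once, we can also treat the general problem.

**Theorem 4.5.** *For fixed $\ell$, (GML) has a polynomial time algorithm with factor*

$$\rho=H_m\bigl\lceil(m/H_m)^{1/\ell}\bigr\rceil^{\ell-1}=O\bigl(m^{1-1/\ell}H_m^{1/\ell}\bigr).$$

*Proof.* Take $\tau=1$ and $g=\lceil(m/H_m)^{1/\ell}\rceil$, so that $m/g\le H_mg^{\ell-1}=\rho$. Given $\lambda\ge0$, apply Lemma 3.1 with the cores as sites and

$$a_{i\mathcal A}=\max_P\bigl(c_{iP}-\lambda e^{\mathcal A}_{iP}\bigr),\qquad w_{\mathcal A}=\lambda f(\mathcal A).$$

Give each client a maximizing route for its assigned core, and call the resulting plan $\pi$. Every link of $\pi$ has been charged at least once. Comparison with the decomposition (3) of an optimal plan $\pi^*$ yields

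$$N(\pi)-\lambda D(\pi)\ge N(\pi^*)-\lambda\Bigl(c_0+\sum_ie_{i\pi^*(i)}+H_mg^{\ell-1}f'+\frac mgf''\Bigr)\ge N(\pi^*)-\lambda\rho D(\pi^*).$$

The last expression is nonnegative for $\lambda\le\vartheta/\rho$, so Lemma 2.1 applies. $\square$

## 5. HARDNESS OF MULTI-LEVEL FRACTIONAL LOCATION PROBLEMS

We use ETH in the following form: there is a $\delta\in(0,1)$ such that no algorithm decides 3-SAT for formulas with $n$ clauses in time $O(2^{\delta n})$. This is equivalent to the version that counts variables (Impagliazzo *et al.*, 2001). Clauses have one to three literals. By the usual splitting of variables, which multiplies $n$ by at most a constant, we may assume that each variable occurs at most three times.

We shall encode a formula by sites of many *colours*, with one client for each choice of a colour on every level. A satisfying assignment will give a plan like that of Example 4.1. The difficulty is that other plans may open many sites of the same colour. For an unsatisfiable formula we must bound their index independently of the number of colours.

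Throughout the reduction only $n$ grows. All other parameters are fixed, terms $O(1)$ may depend on them, and finite objects depending only on them are built into the algorithm.

We first need a standard family of codes.

**Lemma 5.1.** *Let $\mathbb F$ be the field with $1024$ elements. For infinitely many $s$ there are linear spaces $C\subseteq E\subseteq\mathbb F^s$ with the following properties. The space $C$ contains the all-one vector and has dimension at least $s/20$. The coordinatewise product of any four vectors of $C$ lies in $E$. Every nonzero vector of $E$ has fewer than $s/2$ zeros.*

*Proof.* Garcia and Stichtenoth (1995) give curves over $\mathbb F$ of unbounded genus for which the ratio of the number of rational points to the genus tends to $31$. Take one with $s+1$ rational points and genus at most $s/20$. Fix one of these points, $O$, and let $t=\lfloor s/9\rfloor$. Obtain $C$ and $E$ by evaluating the Riemann–Roch spaces $L(tO)$ and $L(4tO)$ at the other points. A nonzero function in $L(4tO)$ has at most $4t<s/2$ zeros. Riemann's inequality gives $\dim C\ge t+1-s/20\ge s/20$. $\square$

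The next lemma turns a formula into a constraint system with a constant gap, increasing the total length of an assignment by only a constant factor. It combines the product test of Ben-Sasson and Sudan (2006) with algebraic geometry codes, as used by Ben-Sasson *et al.* (2016). Gap problems with few variables were obtained from ETH by Guruswami *et al.* (2024) and Bafna *et al.* (2025). We give a full proof because we need the constant $\gamma$ to be independent of $b$.

**Lemma 5.2.** *There are a constant $\gamma\ge1$ and infinitely many $b$ for which the following holds. A formula with $n$ clauses can be transformed into a system with $b$ variables over an alphabet $\Sigma$ of size at most $2^{\gamma n/b+O(1)}$. The system has one constraint for each pair of variables, checkable in time polynomial in $n$. If the formula is satisfiable, so is the system. Otherwise every assignment violates at least $b^2/144$ constraints.*

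*Proof.* Take $C,E,s$ from Lemma 5.1 and put $b=3s$ and $\sigma=\dim C$. Choose a set $S\subseteq[s]=\{1,\dots,s\}$ such that restriction is a bijection from $C$ to $\mathbb F^S$. Let $\phi_i\in C$, $i\in S$, restrict to the unit vectors. Let $E_0$ consist of the vectors of $E$ that vanish on $S$. For $a\in\{1,2,3\}$ and $\alpha\in[s]$, the *plane* $(a,\alpha)$ is the set of points of $[s]^3$ whose $a$-th coordinate is $\alpha$.

*Layout.* Divide the Boolean variables into groups indexed by $S$, each with at most $3n/\sigma+3$ occurrences. The type of a clause is the multiset of groups of its variables. Distribute the clauses of each type evenly among clause groups, also indexed by $S$. There are $O(1)$ types, so at most $3n/\sigma^2+O(1)$ occurrences have variable group $i$ and clause group $j$. Spread these evenly over the points of $\{i\}\times\{j\}\times S$. Each occurrence thus receives its own scalar entry in an array $X:S^3\to\mathbb F^w$, where $w=3n/\sigma^3+O(1)$.

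In plane $(1,i)$, require all occurrences of the same variable to have equal entries. In plane $(2,j)$, require one product to vanish for each clause. This product has a factor $x-1$ for each positive occurrence with entry $x$, and a factor $x$ for each negative one. The equations are solvable exactly when the formula is satisfiable: given a solution, declare a variable true if its entries equal 1.

Each plane has at most $w\sigma^2$ equations. Let $X[a,\alpha]$ denote the restriction of an array to those points of plane $(a,\alpha)$ whose other two coordinates lie in $S$. After padding with zeros, the equations read

$$Q_{a,i}(X[a,i])=0\qquad(a=1,2;\ i\in S),\tag{4}$$

where $Q_{a,i}$ is a polynomial map of degree at most three from $(\mathbb F^w)^{S\times S}$ to itself. For all $\alpha\in[s]$ define $Q_{a,\alpha}=\sum_{i\in S}\phi_i(\alpha)Q_{a,i}$. This agrees with the original maps for $\alpha\in S$.

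*The system.* Consider arrays $X,R_1,R_2:[s]^3\to\mathbb F^w$. On each axis-parallel line, the *line condition* requires every scalar component of $X$ to lie in $C$. It requires every component of $R_a$ to lie in $E_0$ if the line has direction $a$, and in $C$ otherwise. For $a=1,2$, the *plane condition* on $(a,\alpha)$ is

$$R_a[a,\alpha]=Q_{a,\alpha}(X[a,\alpha]).\tag{5}$$

If $X$ satisfies the line conditions, then each entry of the right side of (5), as a function of $\alpha$, lies in $E$.

The variables of our system are the $3s$ planes. A value of a plane specifies $X,R_1,R_2$ on it. This takes $30ws^2\le\gamma n/b+O(1)$ bits for an absolute constant $\gamma$, because $\sigma\ge s/20$. A value is *valid* if it satisfies the line conditions within the plane and, when $a\le2$, the plane condition. Two nonparallel planes are required to have valid values that agree on their common line. Parallel planes have the trivial constraint.

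*Satisfiable formulas.* Take a solution of (4) and extend it by $C$ in all three directions. Define $R_a[a,\alpha]$ by (5). As functions of $\alpha$ its entries lie in $E$ and vanish on $S$, so they lie in $E_0$. Extend $R_a$ by $C$ in the other two directions. The restrictions of these arrays to the planes satisfy all constraints.

*Unsatisfiable formulas.* Suppose that an assignment violates fewer than $s^2/16=b^2/144$ constraints. Call a plane *good* if it occurs in fewer than $s/4$ violated constraints. Good planes have valid values. Fewer than $s/2$ planes are not good, so each set $\Gamma_a=\{\alpha:(a,\alpha)\text{ is good}\}$ has more than $s/2$ elements.

Any two nonparallel good planes agree. Otherwise they would differ at more than $s/2$ points of their common line. The third plane through each such point would conflict with one of them, so one of them would have more than $s/4$ conflicts.

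The good planes therefore define arrays on $\Gamma_1\times\Gamma_2\times\Gamma_3$. Consider one scalar component, and let $C_1,C_2,C_3\subseteq E$ be the spaces prescribed for its three directions. Its lines belong to the restricted spaces $C_a|_{\Gamma_a}$, so it belongs to their tensor product. Restriction to $\Gamma_a$ is injective on $E$. The component therefore extends uniquely to $C_1\otimes C_2\otimes C_3$, and by the same injectivity the extension agrees with every good plane.

We now have global arrays satisfying all line conditions. The difference of the two sides of (5) has entries in $E$ and vanishes for $\alpha\in\Gamma_a$, hence for all $\alpha$. Since $R_a[a,i]=0$ for $i\in S$, we obtain (4). The formula is then satisfiable, a contradiction. $\square$

As in Dinur and Manurangsi (2018), each colour will see only a small part of the system. Let $K$ be the number of colours and $r\ge2$ an integer, and put

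$$\varepsilon_0=1/1000,\qquad d=4000r^2.$$

Choose $b\ge\max\{r^K,4000\}$ as in Lemma 5.2. Label the $b$ variables as evenly as possible by the elements of $[r]^K$, so that each label is used at most $2b/r^K$ times. For $\kappa\in[K]$, let $T_\kappa$ be the set of variables whose label has $\kappa$-th coordinate 1. Then $|T_\kappa|\le2b/r$.

An *atom* is a pair consisting of a variable and a value in $\Sigma$. A *local solution of colour $\kappa$* is an assignment to $T_\kappa$ that satisfies all constraints within $T_\kappa$. We regard it as a set of atoms.

**Lemma 5.3.** *If the formula is unsatisfiable, the union of any $d$ local solutions of distinct colours contains at least $(1+\varepsilon_0)b$ atoms.*

*Proof.* At most $2b(1-1/r)^d\le\varepsilon_0b$ variables lie in none of the $d$ sets $T_\kappa$. At most $4b^2(1-r^{-2})^d\le\varepsilon_0b^2$ pairs of variables are contained in none of them.

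If the union had fewer than $(1+\varepsilon_0)b$ atoms, fewer than $2\varepsilon_0b$ variables would receive more than one value. Give each variable one of its values, or an arbitrary value if it has none. A violated constraint must involve a variable with several values, or a pair contained in none of the $d$ sets. So fewer than $3\varepsilon_0b^2<b^2/144$ constraints are violated, contrary to Lemma 5.2. $\square$

A satisfying assignment has exactly $b$ atoms. We therefore want tests such that any $b$ atoms pass some test, while dense configurations of tests passing $(1+\varepsilon_0)b$ atoms do not exist. This idea goes back to the threshold graphs of Lin (2018), and our use of generic polynomials is related to the random algebraic method of Bukh (2015). We need to control all configurations up to an arbitrary size $M$, with a bound that does not depend on $M$ or $K$.

Consider a list of triples $(\kappa,z,h)$, where $\kappa\in[K]$ and $z,h$ are vectors with $r$ and $b+1$ coordinates in a field of characteristic two. Call the list *independent* if, for each fixed $(\kappa,z)$, the vectors $h$ listed with it are linearly independent over $\mathbb F_2$. Let $\zeta$ be the number of distinct points $z$ in the list. Let $\eta_\kappa$ be the dimension over $\mathbb F_2$ of the span of all vectors $h$ listed with colour $\kappa$.

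**Lemma 5.4.** *For every $M$ there are a finite field $F_0$ of characteristic two and polynomials $B_\kappa(z,h)$ over $F_0$, $\kappa\in[K]$, that are additive in $h$ and have the following property. Every independent list of $t\le M$ triples over the algebraic closure of $F_0$, with $B_\kappa(z,h)=0$ for each triple, satisfies*

$$t\le r\zeta+(b+1)\sum_\kappa\eta_\kappa.\tag{6}$$

*Proof.* We use polynomials of the form

$$B_\kappa(z,h)=\sum_{j=1}^{b+1}\sum_{u=0}^{M-1}G_{\kappa ju}(z)\,h_j^{2^u},$$

where each $G_{\kappa ju}$ has total degree less than $M$. They are additive in $h$. Let $\Lambda$ be the total number of coefficients. At first, take these coefficients algebraically independent over $\mathbb F_2$ in an algebraically closed field $\Omega$.

We need a vector form of Moore's determinant criterion. If $h^{(1)},\dots,h^{(q)}\in\Omega^{b+1}$ are independent over $\mathbb F_2$, and powers are taken coordinatewise, then the equations

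$$\sum_{i=1}^q\mu_i\,(h^{(i)})^{2^u}=0\qquad(0\le u<q)\tag{7}$$

force $\mu=0$ in $\Omega^q$. This is clear for $q=1$. For $q>1$, suppose $\mu\ne0$, and reorder and scale so that $\mu_q=1$. Squaring equation $u$ and subtracting equation $u+1$ gives the system (7) for the $q-1$ independent vectors $(h^{(i)})^2$, $i<q$, with multipliers $\mu_i^2-\mu_i$. By induction every $\mu_i$ lies in $\mathbb F_2$. The equation with $u=0$ now contradicts independence.

Take an independent list of $t\le M$ zeros over $\Omega$. Let $L$ be the field generated over $\mathbb F_2$ by the coordinates of its points $z$ and vectors $h$. A basis of the vectors of each colour suffices to generate the latter coordinates. The transcendence degree of $L$ is therefore at most the right side of (6).

Each triple gives a homogeneous linear equation over $L$ in the $\Lambda$ coefficients, and these $t$ equations are linearly independent. Indeed, polynomials of degree less than $M$ can take arbitrary values at $M$ distinct points. The values $G_{\kappa ju}(z)$ are thus independent linear forms in the coefficients. In terms of these forms the equations split into one block for each pair $(\kappa,z)$, and each block has full row rank by (7).

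Adjoining the coefficients to $L$ consequently raises the transcendence degree by at most $\Lambda-t$. The resulting field has transcendence degree at least $\Lambda$, so that of $L$ is at least $t$. This proves (6) over $\Omega$.

For fixed $K,M,b,r$, the existence of coefficients with this property is a first-order sentence in the language of fields. Indeed, the lists have bounded length, and independence over $\mathbb F_2$ is expressed by finitely many inequations. Algebraically closed fields of the same characteristic satisfy the same sentences (see Marker, 2002). Suitable coefficients therefore exist in the algebraic closure of $\mathbb F_2$, where they generate a finite field $F_0$. $\square$

We can now construct the location problem. Call an instance of (FML) *simple* if all profits are 0 or 1, every site costs 1, and all other links cost nothing.

**Proposition 5.5.** *Fix $\ell\ge2$, $r\ge2$ and $k\ge1$, and let $d=4000r^2$. Given a formula with $n$ clauses, in time $n^{O(1)}2^{4\gamma\ell n/r}$ one can either recognize that it is unsatisfiable or construct a simple instance with $k^\ell$ clients such that*

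*(a) $\vartheta\ge k^{\ell-1}/\ell$ if the formula is satisfiable;*

*(b) $\vartheta\le d^{\ell-1}$ if it is not.*

*Both statements remain true if clients may be refused.*

*Proof.* Use $K=\ell k$ colours, with $k$ on each level. Choose $b$ and the sets $T_\kappa$ as above. If some colour has no local solution, the formula is unsatisfiable and we stop.

Apply Lemma 5.4 with $M=b\ell^2k^{2\ell}$. Let $F$ be the smallest finite extension of $F_0$ with $|F|^r\ge b|\Sigma|$, and identify the atoms with distinct points of $F^r$.

A site is a triple $(\kappa,Y,h)$, where $Y$ is a local solution of colour $\kappa$ and $h\in F^{b+1}\setminus\{0\}$. It lies on the level of $\kappa$. It *accepts* a site $(\kappa',Y',h')$ if

$$B_\kappa(z,h)=0\quad\text{for all }z\in Y'.$$

A client is a choice of one colour on each level. It earns 1 on a route if the sites of the route have these colours and all accept one another. Otherwise it earns 0.

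Since $|F|\le|F_0|(b|\Sigma|)^{1/r}$, the number of sites is at most

$$K|\Sigma|^{2b/r}|F|^{b+1}=O(2^{4\gamma n/r}).$$

Exhaustive search constructs the field $F$, the sites and the table of profits within the stated time.

(a) Take a satisfying assignment of the system, viewed as a set $Y^*$ of $b$ atoms. For each $\kappa$, the additive map $h\mapsto(B_\kappa(z,h))_{z\in Y^*}$ from $F^{b+1}$ to $F^b$ has a nonzero vector $h_\kappa$ in its kernel. Open the $\ell k$ sites $(\kappa,Y^*|_{T_\kappa},h_\kappa)$. They all accept one another, so each of the $k^\ell$ clients can earn 1.

(b) Suppose that the formula is unsatisfiable and that some plan has index greater than $d^{\ell-1}$. The routes of the clients earning 1 form a hypergraph on the open sites. Distinct edges have distinct tuples of colours, and there are more than $d^{\ell-1}$ times as many edges as vertices.

Repeatedly delete a vertex of degree at most $d^{\ell-1}$, together with its edges. A nonempty hypergraph remains, with all degrees greater than $d^{\ell-1}$. Its vertex set $V$ has at most $\ell k^\ell$ elements. Call two distinct vertices *neighbours* if they share a remaining edge. An edge through a given vertex is determined by the colours of its other $\ell-1$ vertices. Hence every vertex has neighbours of at least $d$ distinct colours.

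Write $v=(\kappa_v,Y_v,h_v)$ for $v\in V$. Let $Z_v$ be the union of the local solutions of the neighbours of $v$. Lemma 5.3 and the definition of the profits give

$$|Z_v|\ge(1+\varepsilon_0)b,\qquad B_{\kappa_v}(z,h_v)=0\quad(z\in Z_v).\tag{8}$$

For each colour $\kappa$ and atom $z$, choose a maximal $\mathbb F_2$-independent subset of

$$W_{\kappa,z}=\{h_v:v\in V,\ \kappa_v=\kappa,\ z\in Z_v\},$$

and list the corresponding triples $(\kappa,z,h)$. This is an independent list of zeros. Its length satisfies $0<t\le\sum_v|Z_v|\le b|V|^2\le M$. We bound $t$ from below in two ways.

First, each listed atom $z$ belongs to $Y_{v'}$ for some $v'\in V$. Every neighbour $v$ of $v'$ has $z\in Z_v$ and $h_v\ne0$. Thus $z$ is listed with at least $d$ colours, and

$$t\ge d\zeta.\tag{9}$$

Second, for each $\kappa$ choose $\eta_\kappa$ vertices of colour $\kappa$ whose vectors $h_v$ are independent over $\mathbb F_2$. The rank of $W_{\kappa,z}$ is at least the number of these vertices with $z\in Z_v$. Summing over $z$ and $\kappa$ and using (8), we find

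$$t\ge(1+\varepsilon_0)b\sum_\kappa\eta_\kappa.\tag{10}$$

Substitute (9) and (10) in (6) and divide by $t$. Since $r/d\le\varepsilon_0/4$ and $1/b\le\varepsilon_0/4$, we obtain

$$1\le\frac rd+\frac{b+1}{(1+\varepsilon_0)b}\le\frac{\varepsilon_0}4+\frac{1+\varepsilon_0/4}{1+\varepsilon_0}<1.$$

This contradiction proves (b). We did not use that every client is served. $\square$

Neither the bound in (b) nor the exponent $4\gamma\ell/r$ depends on $k$. This gives our main result.

**Theorem 5.6.** *Assume ETH and fix $\ell\ge2$.*

*(a) There is a constant $\beta_\ell>0$ with the following property, for every $\nu\ge1$ and every $m$. If an algorithm for the simple instances with $m$ clients runs in time $O(\mathrm{size}^\nu)$, then its factor is at least $\beta_\ell\,m^{1-1/\ell}/\nu^{2\ell-2}$. The constant in the running time may depend arbitrarily on $m$.*

*(b) Let $\rho(m)\ge1$ be any function. Then (FML) has a polynomial time algorithm with factor $\rho(m)$ if and only if*

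$$\inf_m\ \rho(m)/m^{1-1/\ell}>0.$$

*The same equivalence holds for (FRML).*

*Proof.* Put $r=\lceil8\gamma\ell\nu/\delta\rceil$ and $k=\lfloor m^{1/\ell}\rfloor\ge m^{1/\ell}/2$. Apply Proposition 5.5 and add $m-k^\ell$ clients with zero profits. Suppose that the algorithm has a factor smaller than

$$\frac{k^{\ell-1}}{\ell\,(4000r^2)^{\ell-1}}.\tag{11}$$

It then returns a plan of index greater than $d^{\ell-1}$ exactly when the formula is satisfiable. The total time is $n^{O(1)}2^{\delta n/2}$, contrary to ETH. As $r\le9\gamma\ell\nu/\delta$, the quantity (11) is at least $\beta_\ell m^{1-1/\ell}/\nu^{2\ell-2}$ for a suitable $\beta_\ell>0$. This proves (a), and the same proof applies when clients may be refused.

Necessity in (b) follows from (a), and sufficiency from Theorem 4.4. $\square$

Since (GML) contains (FML), Theorem 4.5 is within a factor $O((\log m)^{1/\ell})$ of the best possible for $\ell\ge2$, under ETH. The simple instances have opening costs on every level. The lower bound therefore does not apply to the two-echelon model of Barros *et al.* (1997), in which a depot has no opening cost of its own.

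Finally, the case $\ell=2$ transfers to directed Steiner network by the construction of Dodis and Khanna (1999). Introduce a source for each colour of the first level, with arcs of cost 1 to the sites of that colour. Introduce a sink for each colour of the second level, with arcs of cost 1 from its sites. Join mutually accepting sites by free arcs from the first level to the second, and demand all $m=k^2$ source–sink pairs. A satisfiable formula gives a network of cost $2k$. For an unsatisfiable formula, Proposition 5.5(b) shows that every feasible network costs at least $k^2/d$. Under ETH, that problem therefore has no polynomial time $o(\sqrt m)$-approximation either.
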